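# A DIMENSION THRESHOLD AND MINIMAX RATES IN RANDOM COEFFICIENT REGRESSION WITH BOUNDED REGRESSORS

Claude

*Autonomous unpublished manuscript*

> In random coefficient regression, each individual supplies fewer equations than it has coefficients. This paper measures the statistical cost of that shortfall. We assume that the coefficients lie in a known ball and that the regressor matrix is bounded, with a bounded density on an affine space. That space determines an integer $\ell$, assumed positive, which is the dimension of the response when all entries of the matrix vary freely. For every class of coefficient distributions defined by bounds on covering numbers, we find the minimax Wasserstein risk up to logarithmic factors and a term of order $1/n$. If the coefficients lie on an unknown set of covering dimension $s<\ell$, the rate is $n^{-1/2}+n^{-(1/s-1/\ell)}$, for any fixed number of regressors, and the individual coefficients can themselves be estimated consistently. If $s\ge\ell$, no polynomial rate is possible. One estimator, which needs to know only $\ell$, attains all of these rates up to logarithmic factors.

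*AMS subject classifications.* Primary 62G05; secondary 62C20, 62J05.

*Key words and phrases.* Limited angle Radon transform, covering numbers, Wasserstein distance, minimum distance, moment matching, panel data.

**1. Introduction.** Consider the random coefficient regression model

$$Y_i=A_i+X_iB_i,\qquad 1\le i\le n.\tag{1.1}$$

The response $Y_i$ has $p$ components and the regressor $X_i$ is a $p\times q$ matrix. The coefficient vector $\beta_i=(A_i,B_i)$ has $d=p+q$ components, is independent of $X_i$ and has an unknown distribution $F$. The pairs $(\beta_i,X_i)$ are iid, and only the $(Y_i,X_i)$ are recorded.

Beran and Millar (1994) proved that minimum distance estimators of a compactly supported $F$ are consistent, even when the regressors have a bounded range. They modeled the discrete version of their estimator on the empirical distribution $F_n$ of the unobserved $\beta_1,\dots,\beta_n$. They noted that this analogy suggests $n^{1/2}$-consistency and that the suggestion is false in general. On the other hand, they obtained the rate $n^{-1/2}$ when $F$ has a known finite number of atoms. Their discussion raises the question treated here: *for which distributions, and how accurately, can the data reproduce $F_n$?*

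Work on rates has mostly concerned smooth densities. Beran, Feuerverger and Hall (1996), Hoderlein, Klemelä and Mammen (2010) and Holzmann and Meister (2020) obtained polynomial rates for regressors with unbounded support. For a limited range of directions, Hohmann and Holzmann (2016) found logarithmic rates in a white noise version of the problem. Gaillac and Gautier (2022) treated bounded regressors in (1.1) with $p=1$. Their rates are logarithmic under ordinary smoothness and polynomial over supersmooth classes. Lim, Ye and Han (2025) removed smoothness and proved polynomial upper bounds for a sliced Wasserstein variant of the Beran–Millar estimator, under design conditions that exclude bounded regressors in a model with an intercept.

We show that the answer is governed by dimension. Suppose that the coefficients lie in a known ball and, for the moment, that $X_i$ is bounded and has a bounded density on $\mathbb R^{pq}$. Suppose that the unknown support of $F$ can be covered, for every $j$, by $j$ balls of radius of order $j^{-1/s}$. Up to logarithmic factors, the minimax Wasserstein risk is then

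$$\begin{cases}n^{-1/2}, & s\le 2p/(p+2),\\ n^{-(1/s-1/p)}, & 2p/(p+2)<s<p,\\ 1, & s\ge p.\end{cases}\tag{1.2}$$

The exponents do not involve $q$. When $s<p$, the individual vectors $\beta_i$ can be estimated consistently, although each is subject to only $p$ equations. When $s<2p/(p+2)$, the data reproduce $F_n$ to within $o(n^{-1/2})$, so that the analogy of Beran and Millar is correct. Display (1.2) is a special case of a formula that holds for arbitrary bounds on the covering numbers. For structured regressor matrices, $p$ is replaced by an integer $\ell\le p$ that can be read off the design.

The exponent $1/s-1/p$ has a geometric explanation. Stack about $\log n$ parallel $p$-dimensional cubes of side $r$. Because the regressors are bounded, mass can be moved between alternate cubes with almost no effect on the data. Moreover, $n$ observations cannot exploit the difference between this stack and a suitably weighted random subset of roughly $n$ of its points. Such a subset satisfies the dimension constraint when $rn^{-1/p}$ is at most about $n^{-1/s}$. Our upper bound shows that nothing substantially worse can occur.

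That low-dimensional sets survive generic projections is classical [see Mattila (1995)]. For a *known* set or distribution, Jalali and Maleki (2016) and Alberti et al. (2019) showed that a vector can be recovered when the number of measurements exceeds the dimension. We borrow from Jalali and Maleki the union bound over a codebook, and the exponent $1-s/p$ already appears in their analysis of noise. For an *unknown* set, the closest work is that of Tachella, Chen and Davies (2023), who proved identifiability from complete projections and left sample complexity aside. Our estimator uses greedy covering in the manner of Blumer et al. (1989). Our lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999), in a Poisson form like that of Wu and Yang (2019). To our knowledge, the minimax formula, the rates (1.2) and the constructions that establish them are new.

Section 2.1 gives a quantitative form of strong identifiability and applies it to the original minimum distance estimator. Section 2.2 states the main minimax bounds. Section 3 describes the estimator that attains them. Section 4 treats models of given dimension, with examples. All proofs are in Section 5.

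**2. Nonparametric rates.** This section first examines the stability of the inverse problem and then determines the minimax risk.

2.1. *Definitions and strong identifiability.* Throughout, $F$ is supported on the closed unit ball $K$ of $\mathbb R^d$, and the distribution $F_X$ of $X_i$ satisfies two conditions.

D1. $X_i$ is bounded and has a bounded density with respect to Lebesgue measure on $x_0+V$, where $V$ is a linear space of $p\times q$ matrices.

D2. The *critical dimension*

$$\ell=\min_{b\ne0}\ \dim\{xb:x\in V\}\tag{2.1}$$

is at least 1.

If D2 fails, even a point mass is not identifiable. We write:

- $P(F,F_X)$, or simply $P_F$, for the distribution of $(Y_i,X_i)$;
- $W$ for the Wasserstein distance of order 1, based on the Euclidean norm $|\cdot|$;
- $K(z,t)$ for the closed ball with center $z$ and radius $t$;
- $L$ for $\log n$, where $n\ge3$.

Positive constants $c,C$ may change from line to line. They depend only on $F_X$ and on those of the fixed quantities $s,\Lambda,\theta,Q,\chi$ that occur in the statement at hand.

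For $j\ge1$ and $0\le u\le1$, let $e_j(F,u)$ be the least $\delta\ge0$ such that some $j$ closed balls of radius $\delta$ together carry $F$-mass at least $1-u$. For $s>0$ and a fixed $\Lambda\ge1$, the distributions of covering dimension $s$ form the class

$$\mathbf F_s=\{F:e_j(F,0)\le\Lambda j^{-1/s}\text{ for every }j\}.\tag{2.2}$$

Strong identifiability, in the sense of Beran and Millar, is continuity of the map $P_F\mapsto F$. Its modulus changes character at $s=\ell$.

PROPOSITION 2.1 (Hölder identifiability). *Assume* D1 *and* D2.

(a) *If $s<\ell$ and $0<\theta<(\ell-s)/\max(\ell,\ell+1-s)$, then*

$$W(F,G)\le C\,W(P_F,P_G)^\theta\tag{2.3}$$

*for every $F\in\mathbf F_s$ and every distribution $G$ on $K$.*

(b) *If $\theta>\max(0,1-s/\ell)$, then* (2.3) *fails for every $C$, even with $F$ and $G$ both in $\mathbf F_s$.*

Thus a Hölder bound exists if and only if $s<\ell$. For $1\le s<\ell$, the supremum of the valid exponents is $1-s/\ell$. We do not determine that supremum for $s<1$.

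Since $G$ is unrestricted in part (a), an estimator can benefit from low dimension without being told of it. The benefit survives measurement error of known, ordinary smooth distribution. Suppose that we observe $(Y_i+\zeta_i,X_i)$, where the $\zeta_i$ are iid, independent of everything else, and have a known characteristic function $\chi$. Let $\widehat\phi(t,v)$ be the empirical characteristic function of these pairs. Let $\phi_G(t,v)$ be the characteristic function of $P(G,\widehat F_X)$, where $\widehat F_X$ is the empirical distribution of the regressors. Given a probability $Q$ on $\mathbb R^{p+pq}$, let $\widetilde F_n$ minimize

$$\|\widehat\phi(t,v)-\chi(t)\phi_G(t,v)\|_{L_2(Q)}$$

to within $n^{-1/2}$, over all distributions $G$ on $K$. When $\zeta_i=0$, this is the estimator (2.8) of Beran and Millar (1994).

PROPOSITION 2.2 (Minimum distance). *Assume* D1, D2 *and $s<\ell$. Suppose that, for some $a>0$, $|\chi(t)|\ge c(1+|t|)^{-a}$ and $Q$ has a density at least $c(1+|\omega|)^{-a}$ at every point $\omega$. Then, for some $a'>0$,*

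$$\sup_{F\in\mathbf F_s}EW(\widetilde F_n,F)\le Cn^{-a'}.$$

No optimality is claimed for $a'$. From now on we return to model (1.1), in which any error term is part of $A_i$.

2.2. *The minimax risk.* A *profile* is a family $\varepsilon=\{\varepsilon_j(u):j\ge1,\ 0\le u\le1\}$ of numbers in $[0,1]$ that is nonincreasing in $u$. It may depend on $n$. It defines the class

$$\mathbf F(\varepsilon)=\{F:e_j(F,u)\le\varepsilon_j(u)\text{ for all }j,u\}.$$

When $\varepsilon_j(u)$ does not depend on $u$, this is an arbitrary bound on the covering numbers of the support. Dependence on $u$ permits exceptional mass. Define

$$r_k=\min_{1\le j\le k}j^{1/\ell}\varepsilon_j(k/n),\qquad \rho_n(\varepsilon)=\max_{1\le k\le n}\frac kn\,r_k.\tag{2.4}$$

Write $\rho_n(F)$ for the value of (2.4) at the profile $\varepsilon_j(u)=e_j(F,u)$. The next two propositions are the main results of the paper.

PROPOSITION 2.3 (Upper bound). *Assume* D1 *and* D2. *Let $\widehat\beta_1,\dots,\widehat\beta_n$ be the estimators of Section 3, which use only the data and $\ell$, and let $\widehat F_n$ be their empirical distribution. For every distribution $F$ on $K$,*

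$$EW(\widehat F_n,F_n)\le E\,\frac1n\sum_{i=1}^n|\widehat\beta_i-\beta_i|\le CL^8\{\rho_n(F)+n^{-1}\}.\tag{2.5}$$

Let $w_n(\varepsilon)=\sup_{F\in\mathbf F(\varepsilon)}EW(F_n,F)$ be the maximum risk of the unobservable empirical distribution.

PROPOSITION 2.4 (Lower bound). *Assume* D1 *and* D2. *Let $\varepsilon$ be any profile and let $\check F$ be any estimator, possibly depending on $\varepsilon$ and $F_X$.*

(a) *Both $\sup_{F\in\mathbf F(\varepsilon)}EW(\check F,F)$ and $\sup_{F\in\mathbf F(\varepsilon)}EW(\check F,F_n)$ are at least $cL^{-4}\rho_n(\varepsilon)-n^{-1}$.*

(b) *If $\varepsilon_j(u)$ does not depend on $u$, the first supremum is also at least $w_n(\varepsilon)/4$.*

The constants do not depend on the profile. Hence, up to logarithmic factors and a term of order $1/n$, the number $\rho_n(\varepsilon)$ is the minimax risk both for recovering $F_n$ and for recovering the individual coefficients.

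Let $M_n(\varepsilon)=\inf_{\check F}\sup_{F\in\mathbf F(\varepsilon)}EW(\check F,F)$. For every profile that does not depend on $u$, the two propositions give

$$cL^{-4}\{w_n(\varepsilon)+\rho_n(\varepsilon)\}-n^{-1}\ \le\ M_n(\varepsilon)\ \le\ w_n(\varepsilon)+CL^8\{\rho_n(\varepsilon)+n^{-1}\}.\tag{2.6}$$

The risk is therefore the sum of a sampling error $w_n$, which would be incurred even if the coefficients were observed, and a price $\rho_n$ for not observing them.

**3. Calculation of $\widehat F_n$.** Put $Z_i=(I_p,X_i)$. The $i$th observation says that $\beta_i$ lies on the $q$-dimensional flat

$$H_i=\{z\in\mathbb R^d:Z_iz=Y_i\}.$$

One half of the sample is used to find points near which many flats pass. Each individual in the other half is then placed where those points are most concentrated along its own flat.

There are three preliminary choices. Put $\eta=n^{-2}$.

*The net.* Let $\Gamma\subset K$ be an $\eta$-net of $K$ with at most $(3/\eta)^d$ points.

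*The radii.* Let $\Delta=\{2^a\eta:a=0,1,\dots,\lceil\log_2(2/\eta)\rceil\}$. Then $|\Delta|\le CL$ and $2\le\max\Delta<4$.

*The split.* Divide $\{1,\dots,n\}$ into fixed sets $I$ and $I'$, each of size at least $n/3$.

*The algorithm.* Ties are broken by a fixed ordering of $\Gamma$.

1. For each $\delta\in\Delta$, say that a point $z$ *serves* $i\in I$ if $\operatorname{dist}(z,H_i)\le\delta$. Choose $z_{\delta,1},\dots,z_{\delta,n}$ successively in $\Gamma$, each serving as many as possible of the indices not served by its predecessors. Repetitions are allowed.

2. Let $\pi$ be the probability that gives the points $z_{\delta,a}$, for $\delta\in\Delta$ and $1\le a\le n$, masses proportional to $1/a$. For $z\in K$, define

$$R(z)=\min_{t\in\Delta}\ t\,\pi(K(z,t))^{-1/\ell}.\tag{3.1}$$

3. For $i\in I'$, let $\widehat\beta_i$ minimize $R(z)$ over those $z\in\Gamma$ with $\operatorname{dist}(z,H_i)\le\eta$. Record $\widehat R_i=R(\widehat\beta_i)$.

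4. Exchange $I$ and $I'$ and repeat. Let $\widehat F_n$ put mass $1/n$ at each $\widehat\beta_i$.

The minimum in step 3 is over a nonempty set, which contains the point of $\Gamma$ nearest to $\beta_i$. The minimum value is an observable measure of accuracy.

PROPOSITION 3.1 (Confidence balls). *Assume* D1 *and* D2, *and let $\kappa$ be the design constant in Lemma 5.1. For every $F$ on $K$, every $i$ and every $y>0$,*

$$\Pr\big[\,|\widehat\beta_i-\beta_i|>y\widehat R_i\ \big|\ \beta_i\big]\le\kappa|\Delta|(16/y)^\ell.\tag{3.2}$$

*Moreover, $E\widehat R_i\le CL^7\{\rho_n(F)+n^{-1}\}$.*

REMARKS. (a) Given a bound on $\kappa$, inequality (3.2) yields a confidence ball for each $\beta_i$. It therefore yields one for that individual's response at any regressor value, inside or outside the range of the design. Coverage needs no assumption on the dimension of $F$.

(b) Like the discrete estimator of Beran and Millar, $\widehat F_n$ has $n$ atoms of equal mass. No local search is involved, and for fixed $d$ the algorithm takes $O(n^{2d+2}\log n)$ operations. This is polynomial in $n$, but we do not claim that it is practical.

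**4. Models of given dimension.** Let $0\le\sigma,\tau\le1$, and consider the profile

$$\varepsilon_j(u)=\begin{cases}1,&u<\tau,\\ \min(1,\Lambda j^{-1/s}+\sigma),&u\ge\tau.\end{cases}\tag{4.1}$$

Its class contains every distribution obtained from a member of $\mathbf F_s$ by displacing the coefficients within $K$ by at most $\sigma$, and then replacing a fraction $\tau$ of the mass by any distribution on $K$. When $\sigma=\tau=0$, the class is $\mathbf F_s$. Put

$$\gamma=\frac1s-\frac1\ell.$$

PROPOSITION 4.1. *Assume* D1 *and* D2, *and let $\varepsilon$ be the profile* (4.1).

(a) *If $s<\ell$, then $cL^{-4}\delta_n\le M_n(\varepsilon)\le CL^8\delta_n$, where*

$$\delta_n=n^{-1/2}+n^{-\gamma}+\sigma^{1-s/\ell}+\tau.$$

*The estimator $\widehat F_n$ achieves the upper bound.*

(b) *If $s\ge\ell$, then $M_n(\varepsilon)\ge cL^{-4}$.*

(c) *If $\sigma=\tau=0$ and $s<2\ell/(\ell+2)$, then $M_n(\varepsilon)$ has exact order $n^{-1/2}$, and*

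$$\sup_{F\in\mathbf F_s}n^{1/2}EW(\widehat F_n,F_n)\to0.$$

*In particular, for each $F\in\mathbf F_s$ and each Lipschitz $f$, $n^{1/2}\int f\,d(\widehat F_n-F)$ converges in distribution to $N(0,\operatorname{Var}_Ff)$.*

When $2\ell/(\ell+2)<s<2$, observed coefficients would give the rate $n^{-1/2}$ over $\mathbf F_s$, but the regression data cannot.

For the individual coefficients, the logarithms can be removed when $s>1$, by an estimator that knows $s$ and $\Lambda$.

PROPOSITION 4.2. *Assume* D1, D2 *and $1<s<\ell$. Then*

$$cn^{-\gamma}\le\inf_{\check\beta_1,\dots,\check\beta_n}\ \sup_{F\in\mathbf F_s}E\,\frac1n\sum_{i=1}^n|\check\beta_i-\beta_i|\le Cn^{-\gamma}.$$

EXAMPLE 1. In a panel of length $p$, suppose that D1 holds with $V$ the space of all $p\times q$ matrices. Then $\ell=p$, and Proposition 4.1 gives (1.2). Suppose that $\beta_i=f(U_i)$, where $U_i\in[0,1]^s$ is a latent factor with any distribution and $f$ is an unknown Lipschitz map into $K$. Then $F\in\mathbf F_s$ for a suitable $\Lambda$. Thus $s+1$ periods suffice to estimate the individual coefficients at a polynomial rate, for any fixed $q$. With one factor, three periods suffice for Proposition 4.1(c).

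EXAMPLE 2. Change Example 1 by making one regressor constant over time within each individual. Its column in $X_i$ is then a multiple of $(1,\dots,1)$. Taking $b$ in (2.1) to be the corresponding coordinate vector gives $\ell=1$, however long the panel. As for a scalar response, a polynomial minimax rate now holds exactly when $s<1$. The rate is $n^{-1/2}$ for $s<2/3$ and is slower for $s>2/3$.

EXAMPLE 3. Suppose that $F$ has at most $m$ atoms, as in Examples 1 and 3 of Beran and Millar (1994). Then $\rho_n(F)\le m/n$, so that $EW(\widehat F_n,F_n)\le CL^8m/n$. The number $m$ may be unknown and may grow with $n$. No separation of the sites or lower bound on their probabilities is needed.

**5. Proofs.** Let $(\beta,X,Z,H)$ denote a generic copy of $(\beta_i,X_i,Z_i,H_i)$. Then $H=\beta+H^0$, where $H^0=\ker Z$ is independent of $\beta$. For a signed measure, $\|\cdot\|$ denotes the total mass of its variation. We begin with three lemmas.

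LEMMA 5.1. *There is a constant $\kappa\ge1$ such that, for all $v\ne0$ and $\delta>0$,*

$$\Pr[\operatorname{dist}(v,H^0)\le\delta]\le\kappa(\delta/|v|)^\ell.$$

PROOF. We may take $v=(a,b)$ to be a unit vector. Let $M\ge1$ bound the operator norm of $Z$. The event implies $|a+Xb|\le M\delta$.

If $|b|\le1/(4M)$, then $|a+Xb|\ge1/2$. The event is then empty unless $\delta\ge1/(2M)$, and $\kappa\ge(2M)^\ell$ suffices.

Suppose that $|b|>1/(4M)$. By (2.1) and compactness, the $\ell$th largest singular value of the map $x\mapsto xb$ on $V$ is at least a positive constant. The event therefore confines $\ell$ orthonormal coordinates of $X-x_0$ to intervals of length $C\delta$. The remaining coordinates and the density are bounded. □

The next lemma constructs the stack of cubes described in Section 1.

LEMMA 5.2. *There is a constant $c_0>0$ with the following property. For every integer $J\ge1$ and every $0<r\le1$, put $h=c_0rJ^{-1-1/\ell}$. There exist a compact set $S\subset K$ containing $0$, distributions $\nu_0,\nu_1$ on $S$, and a bounded 1-Lipschitz function $\psi$ such that:*

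(i) *for every $j\ge1$, $S$ can be covered by $j$ balls of radius $rj^{-1/\ell}$;*

(ii) *$\psi=0$ at the origin and on the support of $\nu_0$, and $\psi=h$ on the support of $\nu_1$;*

(iii) *$\|P_{\nu_0}-P_{\nu_1}\|\le2^{1-J}$.*

PROOF. Choose a unit vector $b_0$ that attains (2.1), and identify $Vb_0$ isometrically with $\mathbb R^\ell$. The vector $\xi=(X-x_0)b_0$ lies in this space, and the sum of the absolute values of its coordinates is at most a constant $M_1\ge1$. Define

$$\Phi(w,t)=(w-tx_0b_0,\ tb_0),\qquad w\in Vb_0,\ t\in\mathbb R,$$

so that $Z\Phi(w,t)=w+t\xi$. For a large constant $C_0$, put $g=r/(C_0J^{1/\ell})$, $h=g/(JM_1)$ and

$$S=\Phi\big([-g,g]^\ell\times\{0,h,\dots,Jh\}\big).$$

This is a union of $J+1$ cubes of dimension $\ell$, and it lies in $K(0,Cg)$. For $j\le J$, cover it by that one ball. For $j>J$, divide each cube into $\lfloor(j/(J+1))^{1/\ell}\rfloor^\ell$ equal subcubes. In both cases, $j$ balls of radius $Cg(J/j)^{1/\ell}$ suffice. Taking $C_0$ large gives (i) and $S\subset K$.

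Let $U$ be the uniform distribution on $[-g/J,g/J]^\ell$. Let $w$ have the $J$-fold convolution $U^{*J}$ as its distribution, and let $T$ be an independent binomial$(J,1/2)$ variable. Let $\nu_0$ and $\nu_1$ be the distributions of $\Phi(w,hT)$ given that $T$ is even and odd, respectively. Then (ii) holds for $\psi(a,b)=\operatorname{dist}(\langle b,b_0\rangle,2h\mathbb Z)$.

Given $X$, let $U_v$ denote the translate of $U$ by $v$. The binomial theorem shows that the two conditional distributions of $Y$ differ by

$$2^{1-J}(U-U_{h\xi})^{*J}.$$

Translating one coordinate at a time gives $\|U-U_{h\xi}\|\le JhM_1/g=1$. This proves (iii). □

LEMMA 5.3. *Let $\mathcal A$ be a finite family of measurable sets of flats. For $A\in\mathcal A$, put $P(A)=\Pr[H\in A]$ and $N(A)=\#\{i\in I:H_i\in A\}$. Every data-dependent choice $\widehat A\in\mathcal A$ satisfies*

$$EP(\widehat A)\le6n^{-1}\{EN(\widehat A)+\log|\mathcal A|\}.$$

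PROOF. Since $1-e^{-1}\ge1/2$, we have $E\exp\{|I|P(A)/2-N(A)\}\le1$ for each fixed $A$. Sum over $\mathcal A$, apply Jensen's inequality, and use $|I|\ge n/3$. □

PROOF OF PROPOSITION 2.1. (a) Since $W(F,G)\le2$, it suffices to prove that $W(F,G)\le C\alpha^\theta$ whenever $W(P_F,P_G)\le\alpha$ and $0<\alpha\le1$. Extend an optimal coupling of $P_F$ and $P_G$ to variables $(\beta,X)\sim F\otimes F_X$ and $(\beta',X')\sim G\otimes F_X$. Then

$$Z'(\beta-\beta')=(Y-Y')+(X'-X)B.$$

All $p$ singular values of $Z'=(I_p,X')$ are at least 1. Hence

$$E\operatorname{dist}(\beta-\beta',\ker Z')\le E|Z'(\beta-\beta')|\le2\alpha.$$

For $0<\delta\le t\le1$, cover the support of $F$ by at most $C\delta^{-s}$ balls of radius $\delta$. Suppose that $|\beta-\beta'|>2t$ and $\operatorname{dist}(\beta-\beta',\ker Z')\le\delta$. Then some center $z$ satisfies $|z-\beta'|>t$ and $\operatorname{dist}(z-\beta',\ker Z')\le2\delta$. Because $\beta'$ and $X'$ are independent, Lemma 5.1 gives

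$$\Pr[|\beta-\beta'|>2t]\le2\alpha/\delta+C\delta^{-s}(\delta/t)^\ell.\tag{5.1}$$

For $\alpha^{1-s/\ell}\le t\le1$, choose $\delta^{\ell+1-s}=\alpha t^\ell$. Then $\delta\le t$, because $\alpha\le t\le t^{1-s}$. We obtain

$$\Pr[|\beta-\beta'|>2t]\le C(\alpha^{1-s/\ell}/t)^\omega,\qquad\omega=\ell/(\ell+1-s).$$

This bound is trivial for smaller $t$. It remains true when $\omega$ is replaced by any positive $\omega'<\min(1,\omega)$. Take $\omega'=\theta/(1-s/\ell)$ and integrate over $0<t<1$.

(b) If $s\ge\ell$, apply Lemma 5.2 with $r=1$. Both $\nu_0$ and $\nu_1$ belong to $\mathbf F_s$. We have $W(\nu_0,\nu_1)\ge c_0J^{-2}$, whereas $W(P_{\nu_0},P_{\nu_1})\le C2^{-J}$. Let $J\to\infty$.

If $s<\ell$, take $r=k^{-\gamma}$ and $J=\lceil s^{-1}\log_2k\rceil$. By (i), $S$ is covered by $k$ balls of radius $k^{-1/s}$. Moving mass by at most $2k^{-1/s}$ turns $\nu_0,\nu_1$ into distributions $F,G$ on at most $k$ points of $S$. They belong to $\mathbf F_s$, since $k^{-\gamma}j^{-1/\ell}\le j^{-1/s}$ for $j\le k$. Furthermore,

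$$W(F,G)\ge c_0k^{-\gamma}J^{-2}-4k^{-1/s},\qquad W(P_F,P_G)\le Ck^{-1/s}.$$

As $k\to\infty$, inequality (2.3) forces $\theta\le s\gamma=1-s/\ell$. □

PROOF OF PROPOSITION 2.2. Distributions $P,P'$ on a fixed Euclidean ball, with characteristic functions $\phi,\phi'$, satisfy

$$W(P,P')\le\frac CT+C\Big\{\int_{|\omega|\le T}|\phi-\phi'|^2\,d\omega\Big\}^{1/2},\qquad T\ge1.\tag{5.2}$$

To see this, cut off a 1-Lipschitz test function that vanishes at the origin, so that it is unchanged on the ball and has bounded Lipschitz and $L_2$ norms. Convolve it, at scale $1/T$, with a Schwartz kernel of integral 1 whose Fourier transform is supported in the unit ball. This changes the function by at most $C/T$. Fourier inversion and the Cauchy–Schwarz inequality then give (5.2).

Conditioning on the regressors shows that $E\|\widehat\phi-\chi\phi_F\|_{L_2(Q)}^2\le1/n$. The definition of $\widetilde F_n$ therefore implies

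$$E\|\chi(\phi_{\widetilde F_n}-\phi_F)\|_{L_2(Q)}\le3n^{-1/2}.$$

Apply (5.2) to $P(\widetilde F_n,\widehat F_X)$ and $P(F,\widehat F_X)$, and also to $\widehat F_X$ and $F_X$. For every $G$ on $K$, we have $W(P(G,\widehat F_X),P_G)\le2W(\widehat F_X,F_X)$. Consequently,

$$EW(P_{\widetilde F_n},P_F)\le C/T+C(T^{3a/2}+T^{pq/2})n^{-1/2}.$$

Take $T$ to be a small positive power of $n$, and apply Proposition 2.1(a) and Jensen's inequality. □

PROOF OF PROPOSITIONS 2.3 AND 3.1. By symmetry, consider one index in $I'$ and omit it from the notation. Its variables $\beta$ and $H^0$ are independent of each other and of the observations in $I$. Note that $\eta\le R\le\max\Delta<4$ on $K$.

*Step 1: the error is controlled by $R(\beta)$.* Condition on $\pi$ and $\beta$. We claim that, for all $\lambda,y>0$,

$$\Pr\big[\exists z\in\Gamma:\operatorname{dist}(z,H)\le\eta,\ R(z)\le\lambda,\ |z-\beta|>y\big]\le\kappa(8\lambda/y)^\ell.\tag{5.3}$$

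We may assume that $y\ge8\lambda$. Each $z\in\Gamma$ with $R(z)\le\lambda$ is the center of a ball whose radius $t\in\Delta$ satisfies $t^\ell\le\lambda^\ell\pi(K(z,t))$. By Vitali's lemma, this finite family has a disjoint subfamily $\{K(z_a,t_a)\}$ such that the balls $K(z_a,3t_a)$ cover all these points. Disjointness gives

$$\sum_at_a^\ell\le\lambda^\ell,$$

and in particular $t_a\le\lambda$. The subfamily does not depend on $H^0$. On the event in (5.3), some $a$ satisfies $\operatorname{dist}(z_a,H)\le4t_a$ and $|z_a-\beta|\ge y/2$. By Lemma 5.1, the probability is at most $\sum_a\kappa(8t_a/y)^\ell$. This proves (5.3).

If $z$ is the point of $\Gamma$ nearest to $\beta$, then $R(z)\le2R(\beta)$. Indeed, $K(\beta,t)\subset K(z,2t)$ for $t\in\Delta$, and the case $t=\max\Delta$ is immediate. Hence

$$R(\widehat\beta)\le2R(\beta).\tag{5.4}$$

Take $\lambda=2R(\beta)$ in (5.3), and integrate the smaller of that bound and 1 over $0<y<2$. Since $R\ge n^{-2}$, we get

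$$E|\widehat\beta-\beta|\le\begin{cases}C\,ER(\beta),&\ell\ge2,\\ CL\,ER(\beta),&\ell=1.\end{cases}\tag{5.5}$$

Also, $\lambda/2<R(\widehat\beta)\le\lambda$ for some $\lambda\in\Delta$. Replacing $y$ by $y\lambda/2$ in (5.3) and summing over $\Delta$ proves (3.2).

*Step 2: a short greedy list serves most new flats.* Fix $1\le j\le n$ and $0\le u\le1$. Put $m=j\lceil L\rceil$, and suppose for now that $m\le n$. Let $\delta$ be the least element of $\Delta$ that is at least $e_j(F,u)+\eta$. Then $\delta\le2\{e_j(F,u)+\eta\}$.

Project the centers in the definition of $e_j(F,u)$ onto $K$, and move them to the nearest points of $\Gamma$. This gives $j$ balls of radius $\delta$, centered in $\Gamma$, with total mass at least $1-u$. Let $N_*$ count the $i\in I$ whose $\beta_i$ lies outside them, so that $EN_*\le un$.

Whenever $N$ indices remain unserved, one of these $j$ centers serves at least $(N-N_*)/j$ of them, and so does the greedy choice. After $m$ choices, the number unserved is therefore at most

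$$N_*+n(1-1/j)^m\le N_*+1.$$

Let $\widehat A$ be the set of flats at distance greater than $\delta$ from each of $z_{\delta,1},\dots,z_{\delta,m}$. There are at most $|\Gamma|^m$ possibilities for $\widehat A$. Lemma 5.3 gives

$$EP(\widehat A)\le C(u+jL^2/n).\tag{5.6}$$

*Step 3: $R$ is small at points whose flats are usually served.* Condition on the observations in $I$. Call $z\in K$ *good* if $\Pr[z+H^0\in\widehat A]\le1/2$. By Markov's inequality, the points that are not good have $F$-mass at most $2P(\widehat A)$.

Let $z$ be good, and let $b(t)$ count the indices $a\le m$ for which $|z_{\delta,a}-z|\le t$. Each of them contributes at least $c/(mL^2)$ to $\pi(K(z,t))$. By (3.1),

$$b(t)\le CmL^2\{t/R(z)\}^\ell,\qquad t\in\Delta.$$

Group the $m$ points according to their distance from $z$. Lemma 5.1 yields

$$\frac12\le b(\delta)+\sum_{t\in\Delta,\ t>\delta}\kappa(2\delta/t)^\ell\,b(t)\le CmL^3\{\delta/R(z)\}^\ell.$$

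Thus $R(z)\le C(jL^4)^{1/\ell}\delta$. Since $j^{1/\ell}\eta\le1/n$, we conclude from (5.6) that

$$\Pr\Big[R(\beta)>CL^{4/\ell}\{j^{1/\ell}e_j(F,u)+n^{-1}\}\Big]\le C(u+jL^2/n).\tag{5.7}$$

If $m>n$, then $jL^2/n\ge1/2$, and (5.7) holds trivially.

*Step 4: integration.* Put $a_n=C_1L^{4/\ell}\{\rho_n(F)+n^{-1}\}$, with $C_1\ge4$ sufficiently large. For $1\le k\le n$, take $u=k/n$ in (5.7), together with the $j\le k$ that attains $r_k$. Since $r_k\le(n/k)\rho_n(F)$,

$$\Pr[R(\beta)>a_nn/k]\le CL^2k/n.$$

For $a_n\le t\le na_n$, the choice $k=\lceil na_n/t\rceil$ gives $\Pr[R(\beta)>t]\le CL^2a_n/t$. Since $R<4\le na_n$, it follows that

$$ER(\beta)\le CL^3a_n\le CL^{3+4/\ell}\{\rho_n(F)+n^{-1}\}.$$

Together with (5.4) and (5.5), this gives the bound on $E\widehat R_i$ and the second inequality in (2.5). The first inequality follows by coupling $\widehat\beta_i$ with $\beta_i$. □

PROOF OF PROPOSITION 2.4. (a) We may assume that $\rho_n(\varepsilon)>0$. Let $k$ attain the maximum in (2.4), and put

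$$J=\lceil2\log_2n\rceil,\qquad m=k/(400J^2).$$

We may also assume that $n$ and $m$ exceed sufficiently large constants. Otherwise $\rho_n(\varepsilon)\le k/n\le CL^2/n$, and the asserted bound is negative for small $c$. Take $S,\nu_0,\nu_1,\psi,h$ from Lemma 5.2 with $r=r_k$.

*Step 1: the weights.* Put $a=1/(4J^2)$. Markov's polynomial inequality states that $\max_{[0,1]}|f'|\le2J^2\max_{[0,1]}|f|$ for polynomials $f$ of degree at most $J$. It implies that $|f(0)|\le2\max_{[a,1]}|f|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[a,1]$ such that

$$\|\mu\|\le2,\qquad\int d\mu=1,\qquad\int\lambda^i\,d\mu(\lambda)=0\quad(1\le i\le J).\tag{5.8}$$

Write $\mu=\mu_0-\mu_1$ for its Jordan decomposition. Then $\|\mu_0\|-\|\mu_1\|=1$.

*Step 2: two priors.* Under hypothesis $\vartheta\in\{0,1\}$, let $\{(z_\alpha,\lambda_\alpha)\}$ be a Poisson process on $S\times[a,1]$ with intensity

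$$\frac m\lambda\big\{\nu_0(dz)\mu_\vartheta(d\lambda)+\nu_1(dz)\mu_{1-\vartheta}(d\lambda)\big\}.$$

Let $T=\sum_\alpha\lambda_\alpha$. Let $F$ put mass $\lambda_\alpha/(2n+T)$ at each $z_\alpha$, and mass $2n/(2n+T)$ at the origin.

The expected number of points is at most $2m/a=k/50$. With probability at least $49/50$, there are therefore fewer than $k$ points. On this event, $F$ has at most $k$ atoms and its mass away from the origin is less than $k/n$. Hence $e_j(F,u)=0$ if $j\ge k$ or $u\ge k/n$. In the remaining cases, Lemma 5.2(i) gives

$$e_j(F,u)\le r_kj^{-1/\ell}\le\varepsilon_j(k/n)\le\varepsilon_j(u).$$

Thus, under either prior,

$$\Pr[F\in\mathbf F(\varepsilon)]\ge49/50.\tag{5.9}$$

*Step 3: separation.* Let $T_1$ be the sum of those $\lambda_\alpha$ for which $\psi(z_\alpha)=h$. Then $\int\psi\,dF=hT_1/(2n+T)$. The means of $T_1$ and $T$ are $m\|\mu_{1-\vartheta}\|$ and $m\|\mu\|$, and both variances are at most $2m$. Put

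$$g=\frac{hm}{2n+m\|\mu\|}\ge\frac{hm}{4n},\qquad v_\vartheta=g\|\mu_{1-\vartheta}\|.$$

Then $|v_0-v_1|=g$, and

$$\Big|\int\psi\,dF-v_\vartheta\Big|\le\frac h{2n}\big(|T_1-ET_1|+|T-ET|\big).$$

Given the Poisson process, $\int\psi\,dF_n$ has mean $\int\psi\,dF$ and variance at most $h^2T_1/(2n^2)$. Both integrals therefore have mean squared deviation from $v_\vartheta$ at most $Ch^2m/n^2\le Cg^2/m$. By Chebyshev's inequality, with probability at least $1-C/m$,

$$\Big|\int\psi\,dF-v_\vartheta\Big|\le\frac g4\quad\text{and}\quad\Big|\int\psi\,dF_n-v_\vartheta\Big|\le\frac g4.\tag{5.10}$$

*Step 4: the hypotheses cannot be distinguished.* Generate the coefficients as follows. Independently make a Poisson$(\lambda_\alpha)$ number of copies of each $z_\alpha$, and a Poisson$(2n)$ number $N_0$ of copies of the origin. List all copies in random order. If the list has fewer than $n$ entries, extend it by independent draws from $F$. Given $F$, the first $n$ entries are iid with distribution $F$. Attach an independent regressor to each entry.

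Consider the record that consists of:

- the number $N_0$;
- for each $i\ge2$, the locations of the points copied exactly $i$ times;
- the observed pair $(Y,X)$ for each point copied exactly once.

On the event $N_0\ge n$, the regression sample can be generated from this record by a randomization that does not involve $\vartheta$.

By the marking theorem, the parts of the record are independent, and all except $N_0$ are Poisson processes. For a signed measure $\mu'$, put

$$a_i(\mu')=\int\frac{\lambda^{i-1}e^{-\lambda}}{i!}\,d\mu'(\lambda).$$

For $i\ge2$, the $i$th process has intensity $m\{a_i(\mu_\vartheta)\nu_0+a_i(\mu_{1-\vartheta})\nu_1\}$. Its intensities under the two hypotheses differ by $ma_i(\mu)(\nu_0-\nu_1)$. Expand $e^{-\lambda}$ in its power series. By (5.8), all powers of $\lambda$ from 1 to $J$ integrate to zero, so that

$$\sum_{i\ge2}|a_i(\mu)|\le2\sum_{i+v\ge J+2}\frac1{i!\,v!}\le2\sum_{N\ge J+2}\frac{2^N}{N!}\le C2^{-J}.$$

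For the points copied once, the intensities differ by $ma_1(\mu)(P_{\nu_0}-P_{\nu_1})$. By Lemma 5.2(iii), this has norm at most $4m2^{-J}$.

Two Poisson processes can be coupled to differ with probability at most the norm of the difference of their intensities. The total variation distance between the two marginal distributions of the sample is therefore at most

$$Cm2^{-J}+2\Pr[N_0<n]\le C/n.\tag{5.11}$$

*Step 5: conclusion.* Given $\check F$, guess the hypothesis whose value $v_\vartheta$ is nearer to $\int\psi\,d\check F$. If the hypotheses are equally likely, (5.11) shows that the guess is wrong with probability at least $1/2-C/n$. Hence, with probability at least

$$1/2-C/n-1/50-C/m\ge1/4,$$

the guess is wrong, $F$ belongs to $\mathbf F(\varepsilon)$, and (5.10) holds. On that event, both $W(\check F,F)$ and $W(\check F,F_n)$ are at least $g/4$, because $\psi$ is 1-Lipschitz. Both maximum risks are consequently at least

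$$\frac g{16}\ge\frac{hm}{64n}\ge c\,\frac kn\,r_kJ^{-3-1/\ell}\ge cL^{-4}\rho_n(\varepsilon).$$

(b) Fix $F\in\mathbf F(\varepsilon)$. Draw $z_1,\dots,z_{2n}$ independently from $F$, and take their empirical distribution $G$ as the true coefficient distribution. Its support lies in that of $F$, so $G\in\mathbf F(\varepsilon)$.

A sample from $G$ uses at most $n$ of the $2n$ labels. Reveal the sampled labels, and reveal all the $z_\alpha$ except those with the first $n$ unused labels. The empirical distribution $F_n'$ of the hidden points is independent of the data and of everything revealed. Replacing it by an independent copy $F_n''$ moves $G$ by exactly $W(F_n',F_n'')/2$, by Kantorovich duality. The triangle inequality and convexity now bound the Bayes risk below by

$$\tfrac14EW(F_n',F_n'')\ge\tfrac14EW(F_n,F).$$

Take the supremum over $F$. □

PROOF OF PROPOSITION 4.1. The class contains all distributions on two fixed points of $K$. The usual two-point argument for a Bernoulli parameter gives $M_n(\varepsilon)\ge cn^{-1/2}$. Combining this with Proposition 2.4(a), we obtain

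$$M_n(\varepsilon)\ge cL^{-4}\{\rho_n(\varepsilon)+n^{-1/2}\}.\tag{5.12}$$

If $s\ge\ell$, then $r_n=1$, and (b) follows.

Let $s<\ell$. For $k<\tau n$, we have $r_k=1$. For $k\ge\tau n$, $r_k$ has exact order $k^{-\gamma}+\sigma^{1-s/\ell}$. Indeed, for $j\le k$ the quantity $j^{-\gamma}+j^{1/\ell}\sigma$ is at least $k^{-\gamma}$. It is also at least $\sigma^{1-s/\ell}$, as one sees by comparing $j$ with $\sigma^{-s}$. The choice $j=\min(k,\lceil\sigma^{-s}\rceil)$, with $j=k$ if $\sigma=0$, gives the matching upper bound. Therefore

$$\rho_n(\varepsilon)+n^{-1}\asymp n^{-\min(\gamma,1)}+\sigma^{1-s/\ell}+\tau.\tag{5.13}$$

With (5.12), this proves the lower bound in (a).

For the upper bound we use the following result [Boissard and Le Gouic (2014), Theorem 1.1; cf. Dudley (1969)]. Suppose that $G$ is supported on a subset of $K$ that can be covered by $N(t)$ balls of radius $t$. Then its empirical distribution satisfies

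$$EW(G_n,G)\le C\Big\{t_0+n^{-1/2}\int_{t_0}^1N(t)^{1/2}\,dt\Big\},\qquad0<t_0\le1.\tag{5.14}$$

Given $F\in\mathbf F(\varepsilon)$, intersect $K$ with the unions of balls that define $e_j(F,\tau)$, over the powers of two $j\le n$. The intersection has mass at least $1-CL\tau$. Its covering numbers are at most $Ct^{-s}$ for $t_0\le t\le1$, where $t_0=\min\{1,C(n^{-1/s}+\sigma)\}$. Move the remaining mass to one point of the intersection and apply (5.14). This gives

$$w_n(\varepsilon)\le C(L\tau+\sigma+n^{-1/s}+Ln^{-1/2})\le CL\delta_n.$$

If the intersection is empty, the same bound holds trivially. Proposition 2.3 and (5.13) complete the proof of (a).

In (c), we have $\gamma>1/2$. Proposition 2.3 and (5.13) show that $EW(\widehat F_n,F_n)=o(n^{-1/2})$, uniformly over $\mathbf F_s$. Also $s<2$, so letting $t_0\to0$ in (5.14) gives $w_n(\varepsilon)\le Cn^{-1/2}$. The last assertion follows from the central limit theorem for $\int f\,dF_n$. □

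PROOF OF PROPOSITION 4.2. For the upper bound, let $\mathcal S$ be the family of nonempty compact subsets of $K$ that, for every $j$, can be covered by $j$ balls of radius $\Lambda j^{-1/s}$. Choose $\widehat S\in\mathcal S$ that meets every $H_i$ with $i\in I$. The support of $F$ is one such set. For $i\in I'$, let $\check\beta_i$ be a point of $\widehat S$ nearest to $H_i$. Then exchange the two halves. These choices can be made measurably, since $\mathcal S$ is compact in the Hausdorff metric.

For $S\in\mathcal S$ and $0<\delta\le1$, let $S_\delta$ be the union of the dyadic cubes with diameter in $(\delta/2,\delta]$ that meet $S$. At most $C2^{as}$ cubes of side $2^{-a}$ meet $S$. Given these cubes, there are at most $\exp(C2^{as})$ ways to choose which of their children meet $S$. Multiplying over the levels shows that there are at most $\exp(C\delta^{-s})$ possible sets $S_\delta$.

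By Lemma 5.3, a new flat $H$ misses $\widehat S_\delta$ with probability at most $C\delta^{-s}/n$. If it does not miss, then $\operatorname{dist}(\check\beta,H)\le\delta$. The covering argument used for (5.1), applied to $\widehat S$, gives

$$\Pr[|\check\beta-\beta|>2t]\le C\delta^{-s}\{n^{-1}+(\delta/t)^\ell\},\qquad\delta\le t\le1.$$

With $\delta=tn^{-1/\ell}$, the right side is at most $C(n^{-\gamma}/t)^s$. Since $s>1$, integration gives $E|\check\beta-\beta|\le Cn^{-\gamma}$.

For the lower bound, apply Lemma 5.2 with $J=1$ and $r=n^{-\gamma}$. Draw $z_1,\dots,z_n$ independently from $(\nu_0+\nu_1)/2$, and let $F$ be their empirical distribution. Then $F\in\mathbf F_s$, by Lemma 5.2(i).

Fix $i$. Reveal all the sampled labels, and reveal all the sites except that of individual $i$. With probability $(1-1/n)^{n-1}\ge e^{-1}$, no other individual has the same label. The only information about $\beta_i$ is then $(Y_i,X_i)$. Since $\|P_{\nu_0}-P_{\nu_1}\|\le1$, every rule for deciding whether $\psi(\beta_i)$ is $0$ or $h$ errs with probability at least $1/4$. An error by the rule that rounds $\psi(\check\beta_i)$ implies $|\check\beta_i-\beta_i|\ge h/2$. The Bayes risk for each $i$ is therefore at least $h/(8e)=cn^{-\gamma}$. □
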